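# Neither Mini-Batch Noise nor Smoothed Data Lets Gradient Descent Escape Saddle Points in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent can need exponential time to pass strict saddle points, while adding isotropic noise to the iterates makes the time polynomial. There are two natural reasons to hope that added noise is unnecessary. Stochastic gradient descent (SGD) is noisy already, and slow instances might disappear when the data are slightly perturbed. Du et al. (2017) predicted that SGD is nevertheless exponentially slow in the worst case.

We confirm this prediction in a form that rules out both reasons. We give a regression problem in dimension $n$ on which a two-layer network with quadratic activation, however wide, needs $n^{\Omega(n)}$ steps of SGD to reach inverse-polynomial excess risk. This holds with momentum for every learning rate schedule below an inverse polynomial. With noisy labels, it holds for the last iterate of plain SGD at every constant learning rate. The bound applies to all data distributions in a neighborhood of inverse-polynomial radius, so the smoothed complexity is exponential too. The proof turns Wind's reduction to *perturbed gradient flow* into a tool for lower bounds.

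## 1 Introduction

Many non-convex learning problems have no spurious local minima, and all their saddle points are strict. Gradient descent with injected isotropic noise solves such problems in polynomial time (Ge et al., 2015; Jin et al., 2017). Without the noise, Du et al. (2017) showed that it can take exponential time. They closed their paper with the prediction that randomly initialized SGD also needs exponential time in the worst case.

Read literally, the prediction can be met by gradient noise that vanishes, or that is tailored to the symmetries of one counterexample. The substantial question is whether it holds when the noise comes from sampling data that the designer of the example does not fully control. This is also the viewpoint of smoothed analysis (Spielman and Teng, 2004). The difficulty is that an exponentially slow trajectory must pass extraordinarily close to saddle points, and almost any disturbance would seem to prevent that.

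We answer the question for two-layer networks with centered quadratic activation. For $W\in\mathbb R^{n\times h}$ with columns $w_j$, and a distribution $\mathcal D$ of labeled inputs, let
$$f_W(x)=\sum_{j=1}^h\big(\langle w_j,x\rangle^2-\|w_j\|^2\big)=\langle A_x,WW^\top\rangle,\qquad L_{\mathcal D}(W)=\tfrac18\,\mathbb E_{\mathcal D}\,(y-f_W(x))^2, \tag{1}$$
where $A_x=xx^\top-I$. The gradient is $-R_{\mathcal D}(W)W$, with $R_{\mathcal D}(W)=\frac12\mathbb E_{\mathcal D}[(y-f_W(x))A_x]$.

Our starting point is an idea of Wind (2023). In factorized models, discretization, mini-batching and errors in the data can all be written exactly as a term $EW$ added to the gradient flow. He used this to show that fast convergence in matrix sensing is robust. We use it to show that slow convergence can be robust. A term $EW$ changes each singular value of $W$ only in proportion to its size, so it cannot quickly revive one that has become tiny.

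We prove the following.

- On an explicit distribution, gradient descent needs $n^{\Omega(n)}$ steps even if an all-knowing helper adds a perturbation $EW$ with inverse-polynomial $\|E\|$ in every step.
- The bound therefore holds for every nearby data set. Gradient descent has exponential smoothed complexity for these networks, at every width $h\ge n$.
- It also holds for mini-batch SGD with momentum and label noise on all of these data sets.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $m$th largest eigenvalue and singular value are $\lambda_m$ and $\sigma_m$. The matrix $Z_{\rm off}$ is $Z$ with its diagonal set to zero. Constants in $O(\cdot)$ are universal, and for matrices $O(\cdot)$ refers to the operator norm. Iterates carry a superscript, as in $W^k$, and continuous time is a subscript.

## 2 Main results

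Throughout, $n=2N+1\ge3$, the coordinates are indexed by $0,\dots,2N$, and $h\ge n$. We fix $0<\theta\le n^{-C_0}$, where $C_0$ is a sufficiently large universal constant, and set
$$\gamma=\theta^{10},\qquad \rho=\frac1{10n^2},\qquad K=\theta^{-N/4}.$$
For $\theta=n^{-C_0}$, all parameters of the problem are polynomial in $n$, while $K=n^{\Omega(n)}$. We use without comment that a fixed positive power of $\theta$ absorbs any fixed polynomial in $n$.

The coordinates $\{2j-1,2j\}$ form *pair* $j$, for $1\le j\le N$. Let $J$ be the symmetric matrix with $J_{2j-1,2j}=J_{2j,2j-1}=1$ and zeros elsewhere.

**Definition 2.1 (Hard distribution).** Let $d_0=\gamma$. For $i\ge1$, let $d_i=\theta$ if $i$ is odd and $d_i=\theta^2$ if $i$ is even. Define
$$q_i=\rho\Big(1+\binom{n-i}{2}\Big),\qquad Y=J+\operatorname{Diag}(q_i/d_i),\qquad a_0=d_0e_0,\quad a_i=d_{i-1}e_{i-1}-d_ie_i\ \ (i\ge1).$$
Draw $\zeta$ uniformly from the $2n$ vectors $\pm\sqrt{2n}\,a_i$. Set $x_i=\pm\sqrt{1+\zeta_i}$ with independent uniform signs, and $y=\langle A_x,Y\rangle$. We call this distribution $\mathcal D_0$, and write $L=L_{\mathcal D_0}$ and $R=R_{\mathcal D_0}$.

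The inputs lie close to vertices of the hypercube, and $|y|\le3n$. Since $Y\succeq I$, the labels come from a network of the form (1).

**Definition 2.2 (Nearby distribution).** Let $\mathcal M_{\mathcal D}(Z)=\frac12\mathbb E_{\mathcal D}[\langle A_x,Z\rangle A_x]$, an operator on symmetric matrices with the Frobenius norm. We call $\mathcal D$ *nearby* if $2\le\|x\|^2\le2n$ and $|y|\le1/\gamma$ almost surely, and
$$\|\mathbb E_{\mathcal D}[yA_x]-\mathbb E_{\mathcal D_0}[yA_x]\|_F\le\gamma^3,\qquad \|\mathcal M_{\mathcal D}-\mathcal M_{\mathcal D_0}\|\le\gamma^3.$$
The excess risk is $\operatorname{Ex}_{\mathcal D}(W)=L_{\mathcal D}(W)-\min L_{\mathcal D}$.

**Example 2.3.** Start from $\mathcal D_0$ and move every input and label arbitrarily by at most $\gamma^4$. This changes the two moments by $n^{O(1)}\gamma^4$. Next add independent centered label noise of size at most $1/(2\gamma)$, which does not change them. The result is nearby. By Chebyshev's inequality, so is the empirical distribution of $\gamma^{-9}$ or more samples from it, with probability at least $1-\theta$.

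**Definition 2.4 (Admissible initialization).** Let $P\in\mathbb R^{N\times n}$ have rows $(e_{2j-1}+e_{2j})^\top/\sqrt2$. We call $W^0$ *admissible* if
$$e^{-1/\theta}\le\|W^0\|\le\theta\qquad\text{and}\qquad\sigma_N(PW^0)\ge\|W^0\|/20 .$$

**Remark 2.5.** Suppose $W^0$ has independent $\mathcal N(0,\epsilon^2/h)$ entries with $6e^{-1/\theta}\le\epsilon\le\theta/3$. For $r\le h$, the singular values of an $r\times h$ standard Gaussian matrix lie within $\sqrt r+u$ of $\sqrt h$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35). Taking $u=\sqrt h/10$ and $r=n,N$ shows that $W^0$ is admissible with probability at least $1-4e^{-h/200}$.

Multiplying the labels by $a^2$, the weights by $a$ and the learning rates by $a^{-2}$ preserves trajectories. So the standard choice $\epsilon=1$ is covered after a polynomial rescaling of the labels.

### 2.1 Gradient descent with perturbations and smoothed data

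**Definition 2.6 (Perturbed gradient descent).** Following Wind (2023), a sequence follows *perturbed gradient descent* with learning rates $\eta_k>0$ and perturbations $\tilde E_k\in\mathbb R^{n\times n}$ if
$$W^{k+1}=W^k-\eta_k\nabla L(W^k)+\eta_k\tilde E_kW^k. \tag{2}$$

**Theorem 2.7.** *There is a universal constant $c>0$ such that the following holds. Let $W^k$ follow (2) from an admissible initialization. Assume that $\eta_k\le c\gamma$, and that $\|\tilde E_k\|\le c\gamma$ whenever $\|W^k\|_F^2\le1/\gamma$. Then for all $k\le K$,*
$$\|W^k\|_F^2\le\frac1{2\gamma}\qquad\text{and}\qquad L(W^k)\ge\frac1{600n^5}.$$
*In particular, for every nearby $\mathcal D$, gradient descent on $L_{\mathcal D}$ with such an initialization and learning rates has $\operatorname{Ex}_{\mathcal D}(W^k)\ge10^{-3}n^{-5}$ for all $k\le K$.*

**Smoothed complexity:** Fix a training set of $\lceil\gamma^{-9}\rceil$ points from $\mathcal D_0$ whose two moments are accurate to $\gamma^3/2$. Add Gaussian noise of standard deviation $\sigma=\gamma^5$ to every input coordinate and label. The result is nearby with probability at least $1-e^{-1/\theta}$, and gradient descent then needs $K=\sigma^{-N/200}$ steps. Hence no bound polynomial in the dimension, the sample size, the inverse accuracy and $1/\sigma$ is possible.

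**Learning rate:** At a minimizer of $L$, moving row $1$ of $W$ along row $0$ has curvature of order $Y_{00}\ge1/(30\gamma)$. The theorem thus covers all stable learning rates, up to a constant factor.

### 2.2 Mini-batch stochastic gradient descent

Let $\widehat\nabla_k$ be the gradient at $W^k$ of the loss averaged over a fresh mini-batch of independent draws from $\mathcal D$. For a finite training set, this is sampling with replacement. SGD with momentum $\beta$ is
$$W^{k+1}=W^k+\beta(W^k-W^{k-1})-(1-\beta)\eta_k\widehat\nabla_k,\qquad W^{-1}=W^0. \tag{3}$$

**Theorem 2.8.** *Let $\mathcal D$ be nearby, and let $W^k$ follow (3) from an admissible initialization.*

*(a) Take any batch size, any $0\le\beta\le1-\gamma$, and any deterministic learning rates $0<\eta_k\le\gamma^{20}$. With probability at least $1-e^{-1/\theta}$,*
$$\operatorname{Ex}_{\mathcal D}(W^k)\ge10^{-3}n^{-5}\qquad\text{for all }k\le K.$$

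*(b) Suppose each sampled label contains an independent summand that is uniform on $[-1,1]$. Take $\beta=0$, a batch size of at most $1/\gamma$, and any constant learning rate $\eta>0$. Then for each $k\le K$, we have $\operatorname{Ex}_{\mathcal D}(W^k)\ge\gamma^{100}$ with probability at least $1-\theta$.*

**The problem is easy:** As a function of $WW^\top$, the risk is a least squares objective with polynomial condition number. As a function of $W$, its approximate second-order stationary points are nearly optimal (Appendix D). These are the points that methods with injected noise find efficiently.

**Comparison with Du et al. (2017):** Their objective is glued together from quadratics and splines. Their argument concerns exact gradients and uses the invariance of the coordinate hyperplanes. Our objective is a training loss, and the hard data sets contain a ball of inverse-polynomial radius. We take from their work the idea that time spent at one saddle multiplies the time needed at the next.

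**Limitations:** The exponents are large and have not been optimized. We assume exact arithmetic, since rounding errors are not of the form $EW$. The effects of Adam and of dropout on hidden units are not of this form either. For SGD with learning rates above $\gamma^{20}$, we treat only constant rates and the last iterate.

## 3 Related work

| Work | Source of noise | Conclusion |
|---|---|---|
| Ge et al. (2015); Jin et al. (2017) | Injected, isotropic | Polynomial time |
| Daneshmand et al. (2018) | Assumed to excite negative curvature | Polynomial time |
| Ziyin et al. (2022); Chen et al. (2023) | Sampling, with large learning rates | Non-minimizers can attract SGD |
| Du et al. (2017) | None | Exponential time on one objective |
| This work | Sampling, data perturbations, or any small $EW$ | Exponential time on a ball of data sets |

*Table 1: Selected results on escaping strict saddle points.*

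Randomly initialized gradient descent avoids strict saddles asymptotically (Lee et al., 2016). Qiu et al. (2026) study asymptotic avoidance for stochastic methods whose noise does not excite every direction. The trapping effects of Ziyin et al. (2022) and Chen et al. (2023) also involve noise that vanishes on invariant sets, but they require the noise to dominate the negative curvature. Our lower bound persists as the learning rate tends to zero.

Quadratic networks with $h\ge n$ have a benign landscape (Du and Lee, 2018). Random perturbations of the problem give such guarantees for smaller factorizations (Du and Lee, 2018; Bhojanapalli et al., 2018). Theorem 2.7 shows that smoothing the data does not also remove the need for injected noise.

Sarao Mannelli et al. (2020) prove that gradient flow on quadratic networks reaches a global minimizer, and leave its rate on empirical losses open. The global convergence theory for infinitely wide networks also gives no running time (Bach and Chizat, 2021). Xiong et al. (2024) prove a polynomial slowdown near rank-deficient solutions, whereas our $Y$ has full rank. Furman et al. (2026) show that benign landscapes can coexist with worst-case hardness, whereas our instances are computationally easy.

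Our main tool is the reduction of Wind (2023), including its interpolation of discrete steps by the matrix logarithm. Definition 2.4 adapts his notion of misalignment. The start of our warm-up phase uses the analogy between small initialization and the power method from Stöger and Soltanolkotabi (2021). Trajectories through saddles of increasing rank are studied by Li et al. (2021).

## 4 Perturbed gradient flow

Both theorems follow from one statement about the flow
$$\frac{d}{dt}W_t=(R_t+E_t)W_t,\qquad R_t=R(W_t). \tag{4}$$
Let $g_t=\|R_tW_t\|_F$ be the norm of the gradient.

**Assumption 4.1.** The function $E$ is piecewise continuous and right-continuous on $[0,T)$, and
$$\|E_t\|\le\tfrac1{100}\big(\sqrt\gamma\,g_t+\gamma\big).$$

**Theorem 4.2.** *Let $W_t$ solve (4) on $[0,T]$ from an admissible initialization, under Assumption 4.1. Then $\|W_t\|_F^2\le1/(2\gamma)$ and $\|R_t\|\le20$ for all $t\le T$. Moreover, $L(W_t)\ge1/(600n^5)$ for all $t\le\min(T,K)$.*

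The perturbation need not be symmetric, centered, or compatible with the pairs.

## 5 Proofs of Theorems 2.7 and 2.8

We outline the two reductions here, and give the details in Appendices B and C.

A step of (2) multiplies $W^k$ by $I+\eta_k\tilde R$, where $\tilde R=R(W^k)+\tilde E_k$. Running (4) for time $\eta_k$ with
$$E_t=\frac1{\eta_k}\log(I+\eta_k\tilde R)-R_t \tag{5}$$
has exactly the same effect, and this $E_t$ satisfies Assumption 4.1. We never compare the iterates with an unperturbed trajectory. Such a comparison would lose a factor exponential in $K$.

A step of (3) also multiplies $W^k$ from the left, even with momentum. We group the steps into windows long enough for the sampling noise to concentrate. Each window is then a single step of (2).

## 6 Proof overview for Theorem 4.2

The flow has a short warm-up phase followed by a long saddle phase. Complete proofs are in Appendix A.

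### 6.1 Setup

Write $X=WW^\top$, $\mathcal M=\mathcal M_{\mathcal D_0}$ and $\mathcal E=2\sqrt L$. Then $R=\mathcal M(Y-X)$ and $\mathcal E^2=\langle R,Y-X\rangle$.

Let $\Gamma=\sum_ia_ia_i^\top$. It is tridiagonal, with off-diagonal entries in $[-\theta^3,0]$. Let $H$ be the symmetric matrix of the form $z^\top Hz=z_0^2+\sum_{i\ge1}(z_{i-1}-z_i)^2$, and put
$$p_i=d_iX_{ii},\qquad s=H(q-p).$$
Lemma A.1 shows that
$$\mathcal E^2=\sum_{i\ne j}(1+2\Gamma_{ij})(J_{ij}-X_{ij})^2+(q-p)^\top H(q-p), \tag{6}$$
$$R_{ii}=d_is_i,\qquad R_{ij}=(1+2\Gamma_{ij})(J_{ij}-X_{ij})\quad(i\ne j). \tag{7}$$
With the convention $p_{2N+1}=p_{2N}$, the choice of $q$ gives
$$s_i=p_{i-1}-2p_i+p_{i+1}-\rho\qquad(1\le i\le2N). \tag{8}$$
We call index $i$ *active* if $p_i\ge\rho/8$. The loss cannot be small until every index is active.

### 6.2 Warm-up phase

The network first fits the off-diagonal entries of $Y$.

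**Proposition 6.1.** *There is a time $t_0$ such that $\|W_t\|\le2$ and $\|R_t\|\le20$ for $t\le\min(t_0,T)$. If $t_0\le T$, then $\mathcal E\le1/8$ at time $t_0$.*

### 6.3 Saddle phase

The intuition is as follows. By (8), activity spreads along the indices one at a time. Each pair keeps $X_{2j-1,2j}\approx1$, so until it is fully active, its two rows of $W$ span essentially one direction. While the pair waits, the missing direction lies near the odd coordinate and contracts at rate about $\rho\theta$. When activity reaches the pair, the missing direction turns to the even coordinate, where it regrows at rate only $O(\theta^2)$.

A perturbation can move small singular directions between pairs, so we cannot follow the pairs separately. We use a statement about spectra instead.

**Proposition 6.2.** *Suppose $\mathcal E\le1/4$ and $g\le\theta^3$. Then:*

1. *$\lambda_1(R)\le\theta^{4/3}$.*
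2. *Let $N+2\le m\le n$. If index $0$ is inactive or $\lambda_{m-1}(X)<1/2$, then $\lambda_m(R)\le-\rho\theta/4$.*
3. *If $\mathcal E=1/4$, then $g\ge\sqrt\gamma/32$.*

Item 3 keeps the flow in the region $\mathcal E\le1/4$, where the gradient is small most of the time. By item 2, the product $\sigma_1(W)\cdots\sigma_m(W)$ shrinks quickly until $\sigma_{m-1}(W)$ is large. By item 1, it recovers slowly. Each new singular value therefore takes at least $\theta^{-1/4}$ times as long to appear as the previous one.

## A Proof of Theorem 4.2

### A.1 Consequences of the setup

**Lemma A.1.** *Equations (6) and (7) hold. Moreover:*

*(a) The eigenvalues of $\mathcal M$ lie in $[\gamma^2/n^2,1]$, so $\|R\|_F\le\mathcal E$. Also $q^\top Hq\le1/256$ and $\operatorname{tr}Y\le1/(10\gamma)$.*

*(b) If some index is inactive, then $L\ge1/(600n^5)$.*

*(c) If $\mathcal E\le1/4$, then $|s_i|\le1/2$ for all $i$, $X_{ii}\le\sqrt n/\theta^2$ for $i\ge1$, and $\|W\|_F^2\le1/(2\gamma)$. If in addition $\lambda_n(X)<1/2$, then some index is inactive.*

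*Proof.* For symmetric $Z$, we have $\langle A_x,Z\rangle=\sum_i\zeta_iZ_{ii}+2\sum_{i<j}x_ix_jZ_{ij}$. The random signs make the terms of the second sum orthogonal to each other and to the first sum. Since $\mathbb E\zeta\zeta^\top=2\Gamma$ and $\mathbb Ex_i^2x_j^2=1+2\Gamma_{ij}$,
$$\langle Z,\mathcal MZ\rangle=\sum_{i\ne j}(1+2\Gamma_{ij})Z_{ij}^2+z^\top Hz,\qquad z_i=d_iZ_{ii}.$$
This gives (6) and (7). We have $\|H\|\le4$, and Cauchy–Schwarz gives $z_i^2\le n\,z^\top Hz$. The bounds on $\mathcal M$ follow.

Next, $\rho\le q_i\le1/20$ and $q_{i-1}-q_i=\rho(n-i)$. Hence $q^\top Hq\le\frac1{400}+\frac1{300n}\le\frac1{256}$ and $\operatorname{tr}Y\le\frac1{20\gamma}+\frac n{20\theta^2}$. This proves (a).

If $i$ is inactive, then $7\rho/8\le|q_i-p_i|\le\sqrt n\,\mathcal E$, which proves (b).

For (c), each $s_i$ is a signed sum of at most two of the terms that are squared in $(q-p)^\top H(q-p)$. So $|s_i|\le\sqrt2\,\mathcal E$. The bounds on $X_{ii}$ and $\|W\|_F$ follow from $p_0\le q_0+\mathcal E\le0.3$ and $p_i\le q_i+\sqrt n\,\mathcal E\le\sqrt n$. Finally, $\|X_{\rm off}\|\le3/2$ by (6). So $\lambda_n(X)<1/2$ forces some $X_{ii}<2$, and that index is inactive. ∎

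### A.2 Proof of Proposition 6.1

Let $\bar R=\mathcal M(Y)$, so that $R=\bar R-\mathcal M(X)$. By (7) and (8), $\bar R$ is block diagonal. Its entry $\bar R_{00}$ lies in $[0,\gamma]$, and every pair has the same block
$$\begin{pmatrix}-\rho\theta&1-2\theta^3\\1-2\theta^3&-\rho\theta^2\end{pmatrix}.$$
Thus $\bar R=J+O(\theta)$. Its top eigenvalue $\lambda=1+O(\theta)$ has multiplicity $N$, with eigenprojection $\Pi=P^\top P+O(\theta)$. Its other eigenvalues are at most $\gamma$.

We also have $\mathcal M(X)=X_{\rm off}+O(\theta^2\|X\|)$, so $\|\mathcal M(X)\|\le3\|X\|$. As long as $\|W\|\le2$, it follows that $\|R\|\le20$ and, by Assumption 4.1, that $\|E\|\le\theta^4$. The estimates below hold up to time $T$ if $T$ comes first.

*Linear growth.* Let $\epsilon=\|W_0\|$, and define $t_1$ by $\epsilon e^{\lambda t_1}=\sqrt\theta$. Then $t_1\le2/\theta$. The matrix $V_t=e^{-\lambda t}W_t/\epsilon$ satisfies
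$$\dot V=(\bar R-\lambda I)V+(E-\mathcal M(X))V.$$
While $\|V\|\le2$ and $t\le t_1$,
$$\int_0^t\|E-\mathcal M(X)\|\le\theta^4t_1+\int_0^{t_1}12\epsilon^2e^{2\lambda u}\,du=O(\theta).$$
Since $\bar R-\lambda I\preceq0$, Grönwall's inequality gives $\|V_t\|\le e^{O(\theta)}<2$. So these bounds hold on all of $[0,t_1]$. Variation of constants gives $V_{t_1}=e^{(\bar R-\lambda I)t_1}V_0+O(\theta)$. Moreover, $\|e^{(\bar R-\lambda I)t_1}-\Pi\|\le e^{(\gamma-\lambda)t_1}\le2\sqrt\theta$. Therefore
$$W_{t_1}=P^\top U_0+O(\theta),\qquad U_0:=\sqrt\theta\,PV_0. \tag{9}$$

*A reference trajectory.* Let $U_t$ start at $U_0$ and solve
$$\dot U=\big(I+\tfrac12\operatorname{Diag}(G_{jj})-G\big)U,\qquad G=UU^\top.$$
Then $\bar W=P^\top U$ solves $\frac d{dt}\bar W=(J-(\bar W\bar W^\top)_{\rm off})\bar W$. For a unit eigenvector $u$ of $G$ with eigenvalue $\mu$,
$$u^\top\dot Gu=\mu\big(2+u^\top\operatorname{Diag}(G_{jj})u-2\mu\big).$$
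The diagonal entries of $G$ lie between its extreme eigenvalues. So almost everywhere, the largest eigenvalue satisfies $\dot\mu\le\mu(2-\mu)$ and the smallest satisfies $\dot\mu\ge\mu(2-\mu)$. By admissibility, both start in $[\theta/400,\theta]$.

Define $t_2$ by $\theta e^{2t_2}=10^5n$. Comparison with the logistic equation gives
$$\|G_t\|\le\min(2,\theta e^{2t}),\qquad \int_0^{t_2}\|G_t\|\,dt=O(\log n),\qquad\|G_{t_2}-2I\|\le\frac1{50n}.$$

*Comparison.* Let $D_t=W_{t_1+t}-\bar W_t$. While $\|D_t\|\le\theta^{1/4}$, we have $\|W\|\le2$ and $R+E=J-X_{\rm off}+O(\theta)$. The map $W\mapsto(WW^\top)_{\rm off}W$ is $O(r^2)$-Lipschitz on the operator norm ball of radius $r$. Hence
$$\|\dot D_t\|\le\big(1+O(\|G_t\|+\sqrt\theta)\big)\|D_t\|+O(\theta).$$
By (9) and Grönwall's inequality, $\|D_t\|\le n^{O(1)}\theta e^{t_2}=n^{O(1)}\sqrt\theta<\theta^{1/4}$. So this bound holds for all $t\le t_2$.

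Put $t_0=t_1+t_2$. Since $(2P^\top P)_{\rm off}=J$, at time $t_0$ we have $\|X_{\rm off}-J\|_F\le1/50$. Also $\|p\|\le4\sqrt n\,\theta$. By (6) and Lemma A.1(a), $\mathcal E\le\frac1{50}+\frac1{16}+2\|p\|\le\frac18$. ∎

### A.3 Proof of Proposition 6.2

*Step 1: A block diagonal matrix.* Let $S=J+\operatorname{Diag}(X_{ii}+R_{ii})$. By (7),
$$S=X+R+\Delta,\qquad\|\Delta\|=O(\theta^3), \tag{10}$$
where $\Delta$ is tridiagonal, with zero diagonal and off-diagonal entries $-2\Gamma_{ij}(J_{ij}-X_{ij})$.

Let $u$ be a unit eigenvector of $S$ with eigenvalue $\mu$. Since $\|R\|\le1/4$, (10) gives $\|W^\top u\|^2\le\mu+1/2$. Multiplying (10) by $R$ on the left and by $u$ on the right gives
$$\|(\mu I-R)Ru\|=\|RWW^\top u+R\Delta u\|\le\theta^3\sqrt{\mu+1/2}+O(\theta^3).$$
Call $\mu$ *large* if $\mu\ge4/5$. We conclude that
$$\|Ru\|=O(\theta^3)\ \text{ if $\mu$ is large},\qquad \mu\,u^\top Ru=\|Ru\|^2+O(\theta^3)\ \text{ otherwise}. \tag{11}$$

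The matrix $S$ has an orthonormal eigenbasis consisting of $e_0$ and two vectors $u_j,v_j$ supported on each pair $j$. Let $u_j$ belong to the greater of the two eigenvalues. That eigenvalue is large, because $S_{ii}\ge-\theta$.

Put $r_j=v_j^\top Rv_j$. By (11), the diagonal block of $R$ on pair $j$ equals $r_jv_jv_j^\top+O(\theta^3)$. Reading off its trace and its entries gives
$$r_j=\theta s_{2j-1}+\theta^2s_{2j}+O(\theta^3),\qquad r_j(v_j)_{2j}^2=\theta^2s_{2j}+O(\theta^3),\qquad|R_{2j-1,2j}|\le\theta. \tag{12}$$

*Step 2: The active indices form an initial segment.* Let $i\ge1$. By (7), $R_{ik}X_{ik}\le R_{ik}J_{ik}$ for $k\ne i$. Using (12) and Lemma A.1(c),
$$s_ip_i=R_{ii}X_{ii}=(RX)_{ii}-\sum_{k\ne i}R_{ik}X_{ik}\ge-g\sqrt{X_{ii}}-\theta\ge-2\theta.$$
If $i$ is active, then $s_i\ge-\rho/2$, so (8) gives
$$p_{i-1}-p_i\ge p_i-p_{i+1}+\rho/2.$$
Downward induction now shows that $p_{i-1}>p_i$ for every active $i\ge1$. Indeed, $p_{i+1}\le p_i$ holds by convention if $i=2N$, trivially if $i+1$ is inactive, and by the induction hypothesis otherwise.

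So the active indices form an initial segment, possibly empty. By (8),
$$s_i\le-3\rho/4\qquad\text{whenever $i-1$ is inactive.} \tag{13}$$

*Step 3: Every vector $u$ of the eigenbasis satisfies $u^\top Ru\le2\theta^2$.* This holds for $e_0$ by (7), and for $u_j$ by (11). For $v_j$ there are three cases.

- If $2j-1$ is inactive, then (13) and the second relation in (12) give $r_j<0$.
- If $2j-1$ is active, then $S_{2j-1,2j-1}\ge2$. If also $S_{2j,2j}\ge2$, both eigenvalues of the pair are large, and $r_j=O(\theta^3)$.
- In the remaining case, $S_{2j,2j}<S_{2j-1,2j-1}$. Then $(v_j)_{2j}^2\ge1/2$, and (12) gives $r_j\le2\theta^2$.

*Step 4: Item 1.* Suppose $\lambda=\lambda_1(R)>\theta^{4/3}$, with unit eigenvector $v$. Then $\|W^\top v\|\le g/\lambda\le\theta^{5/3}$.

Choose $u$ in the eigenbasis of $S$ with $|u^\top v|\ge n^{-1/2}$, and let $\mu$ be its eigenvalue. We have $\|Ru\|\ge\lambda/\sqrt n$, so $\mu$ is not large by (11). Hence $\|W^\top u\|\le2$, and (10) gives
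$$|\mu-\lambda|\,|u^\top v|=|u^\top Xv+u^\top\Delta v|=O(\theta^{5/3}).$$
Thus $\lambda/2\le\mu\le3\lambda/2$. By Step 3 and (11),
$$3\lambda\theta^2\ge\mu\,u^\top Ru\ge\lambda^2/n-O(\theta^3)\ge\lambda^2/(2n).$$
So $\lambda\le6n\theta^2<\theta^{4/3}$, a contradiction.

*Step 5: Item 2.* Let $k$ be the number of active even indices, so that these are $0,2,\dots,2k-2$. The matrix $S$ has at least $N+k$ large eigenvalues. They belong to all the $u_j$, to $e_0$ if $k\ge1$, and to $v_1,\dots,v_{k-1}$. By (10), $\lambda_{N+k}(X)\ge1/2$. Either hypothesis of item 2 therefore implies $m\ge N+k+2$.

For each of the $N-k$ pairs $j\ge k+1$, index $2j-2$ is inactive. Then (12) and (13) give $r_j\le-\rho\theta/2$. Since $\|Rv_j\|\ge|r_j|$, the eigenvalue $\mu$ of $v_j$ is not large. So (11) gives $\mu r_j\ge r_j^2-O(\theta^3)$, and hence $\mu\le-\rho\theta/3$.

By (10), $R\preceq S+O(\theta^3)I$. The $N-k$ smallest eigenvalues of $R$ are thus at most $-\rho\theta/4$. They are the ones with index at least $N+k+2$.

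*Step 6: Item 3.* By (12), $\langle R,J\rangle\le n\theta$. By Cauchy–Schwarz and Lemma A.1(a), $s^\top q=(q-p)^\top Hq\le\mathcal E/16$. Therefore
$$\mathcal E^2=\langle R,J\rangle+s^\top q-\langle RW,W\rangle\le n\theta+\mathcal E/16+g/\sqrt\gamma .$$
For $\mathcal E=1/4$, this gives $g\ge\sqrt\gamma/32$. ∎

### A.4 Proofs for the saddle phase

During the warm-up, $\|W\|\le2$, so index $0$ is inactive and all claims of Theorem 4.2 hold. From now on we measure time from $t_0$, and consider only times at which the flow is defined.

**Lemma A.2.** *We have $\mathcal E\le1/4$ at all times, and $\int_0^tg^2\le1+\gamma t$. Index $0$ is inactive for $t\le\theta^{-8}$.*

*Proof.* When $\mathcal E\le1/4$, Lemma A.1(c) and Assumption 4.1 give $\|EW\|_F\le(g+\sqrt\gamma)/100$. The right derivative of the loss then satisfies
$$\dot L=-g^2-\langle RW,EW\rangle\le-g^2+g(g+\sqrt\gamma)/100. \tag{14}$$
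If $\mathcal E=1/4$, then $g\ge\sqrt\gamma/32$, either by Proposition 6.2 or because $g>\theta^3$. In that case (14) is negative. Since $\mathcal E$ is continuous and starts below $1/4$, it never exceeds $1/4$.

Inequality (14) also gives $\dot L\le(\gamma-g^2)/2$, which proves the integral bound. Finally, for $t\le\theta^{-8}$,
$$\|W_t\|\le2+\int_0^t(2g+\sqrt\gamma)\le2+2\sqrt{t(1+\gamma t)}+\sqrt\gamma\,t=O(\theta^{-4}).$$
Hence $p_0\le\gamma\|W_t\|^2=O(\theta^2)<\rho/8$. ∎

Together with Lemma A.1, this proves the norm bounds of Theorem 4.2. For $N+2\le m\le n+1$, define
$$\mathcal S_m=\{t:\ \text{index $0$ is inactive at time $t$, or }\lambda_{m-1}(X_t)<1/2\}.$$

**Lemma A.3.** *Let $N+2\le m\le n$ and $t\ge\theta^{-8}$. If $\lambda_m(X_t)\ge1/2$, then $\mathcal S_m\cap[0,t]$ has measure less than $\theta^{1/4}t$.*

*Proof.* Let the columns of $Q$ be the top $m$ right singular vectors of $W_t$, and put $V_u=W_uQ$ for $0\le u\le t$. Then $\dot V=(R+E)V$, so $V$ has rank $m$ throughout. Let $\Pi_V$ be the projection onto its range. Jacobi's formula and Ky Fan's maximum principle give
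$$\frac d{du}\,\frac12\log\det(V^\top V)=\operatorname{tr}\big(\Pi_V(R+E)\big)\le\psi:=\sum_{i\le m}\lambda_i(R)+n\|E\|.$$
Since $\|V_0\|\le2$ and $\sigma_m(V_t)^2\ge1/2$, we get $\int_0^t\psi\ge-2n$.

If $g\le\theta^3$, then Proposition 6.2 gives $\psi\le2n\theta^{4/3}-\frac{\rho\theta}4\mathbf 1_{\mathcal S_m}$. If $g>\theta^3$, we use $\|R\|\le1/4$ and $\|E\|\le1/100$ to get $\psi\le n/2$. In both cases,
$$\psi\le2n\theta^{4/3}+n\theta^{-6}g^2-\frac{\rho\theta}4\mathbf 1_{\mathcal S_m}.$$
Integrating, and using Lemma A.2 and $t\ge\theta^{-8}$,
$$\frac{\rho\theta}4\,|\mathcal S_m\cap[0,t]|\le2n+2n\theta^{4/3}t+n\theta^{-6}(1+\gamma t)\le3n\theta^{4/3}t.$$
So the measure is at most $120n^3\theta^{1/3}t<\theta^{1/4}t$. ∎

*Proof of Theorem 4.2.* Let $T_m=\theta^{-8-(m-N-2)/4}$. We show by induction that $[0,T_m]\subset\mathcal S_m$. By Lemma A.2, every $\mathcal S_m$ contains $[0,\theta^{-8}]$, which covers the case $m=N+2$.

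Assume the claim for some $m\le n$, and let $\theta^{-8}\le t\le T_{m+1}$. Then $\mathcal S_m\cap[0,t]$ has measure at least $\min(t,T_m)\ge\theta^{1/4}t$. Lemma A.3 gives $\lambda_m(X_t)<1/2$, so $t\in\mathcal S_{m+1}$.

We have $T_{n+1}=\theta^{-8}K$. By Lemma A.1(c), some index is inactive at every time in $\mathcal S_{n+1}$. Lemma A.1(b) completes the proof. ∎

## B Proof of Theorem 2.7

**Lemma B.1.** *Let $\mathcal D$ be nearby and $\|W\|_F^2\le1/\gamma$. Then*
$$\|R_{\mathcal D}(W)-R(W)\|_F\le2\gamma^2,\qquad\operatorname{Ex}_{\mathcal D}(W)\ge L(W)-\gamma,$$
*and $\|\frac12(y-f_W(x))A_x\|\le\gamma^{-2}$ almost surely.*

*Proof.* We have $R_{\mathcal D}=\frac12\mathbb E[yA_x]-\mathcal M_{\mathcal D}(X)$ and
$$L_{\mathcal D}=\tfrac18\mathbb Ey^2-\tfrac14\langle\mathbb E[yA_x],X\rangle+\tfrac14\langle X,\mathcal M_{\mathcal D}X\rangle.$$
Both $\|X\|_F$ and $\|Y\|_F$ are at most $1/\gamma$. Definition 2.2 then gives the first bound. It also shows that the risk at $X$ minus the risk at $Y$ is within $\gamma$ of $L(W)$, which gives the second. The last bound follows from $\|A_x\|\le2n$ and $|y-f_W(x)|\le(1+2n)/\gamma$. ∎

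*Proof of Theorem 2.7.* We build the flow one step at a time. Let $\tau=\sum_{l<k}\eta_l$. Suppose the flow satisfies Assumption 4.1 on $[0,\tau)$ and has $W_\tau=W^k$. By Theorem 4.2, $\|W_\tau\|_F^2\le1/\gamma$ and $\|R_\tau\|\le20$.

Put $M=\eta_k(R_\tau+\tilde E_k)$, so that $\|M\|\le21\eta_k\le1/2$. Define $W_t=(I+M)^{(t-\tau)/\eta_k}W_\tau$ for $\tau\le t\le\tau+\eta_k$. This path ends at $W^{k+1}$ and solves (4) with the perturbation (5). The power series of the logarithm gives $\|\log(I+M)-M\|\le\|M\|^2$, so
$$\|E_t\|\le O(c\gamma)+\|R_t-R_\tau\|. \tag{15}$$

For exponents in $[0,1]$, the coefficients of the binomial series are at most $1$ in absolute value. Hence $\|W_t\|\le2\|W_\tau\|$ and
$$\|W_t-W_\tau\|_F\le2\|MW_\tau\|_F\le2c\gamma(g_\tau+\sqrt\gamma).$$
Since $\|\mathcal M\|\le1$,
$$\|R_t-R_\tau\|_F\le\|X_t-X_\tau\|_F\le3\gamma^{-1/2}\|W_t-W_\tau\|_F\le6c\sqrt\gamma\,(g_\tau+\sqrt\gamma).$$
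These bounds give $|g_t-g_\tau|=O(c)(g_\tau+\sqrt\gamma)$, so $g_\tau\le2g_t+\sqrt\gamma$ when $c$ is small. Substituting into (15) yields $\|E_t\|=O(c)(\sqrt\gamma\,g_t+\gamma)$. For small enough $c$, Assumption 4.1 therefore holds on $[0,\tau+\eta_k)$.

Step $k$ occurs at a time $\tau\le k$, so Theorem 4.2 gives the first claim. For the second, take $\tilde E_k=R_{\mathcal D}(W^k)-R(W^k)$ and apply Lemma B.1. ∎

## C Proof of Theorem 2.8

Write $\widehat\nabla_k=-\widehat R_kW^k$. Given the past, $\widehat R_k$ has mean $R_{\mathcal D}(W^k)$. By Lemma B.1, $\|\widehat R_k\|\le\gamma^{-2}$ whenever $\|W^k\|_F^2\le1/\gamma$.

### C.1 Proof of part (a)

Let $k^*$ be the first $k$ with $\|W^k\|_F^2>1/\gamma$, or infinity if there is none.

*Momentum acts from the left.* For $k<k^*$ we have $W^{k+1}=(I+M_k)W^k$, where $M_{-1}=0$ and
$$M_k=\beta M_{k-1}(I+M_{k-1})^{-1}+(1-\beta)\eta_k\widehat R_k. \tag{16}$$
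If $\|M_{k-1}\|\le2\gamma^{18}\le(1-\beta)/2$, then the inverse exists and
$$\|M_k\|\le\tfrac{1+\beta}2\|M_{k-1}\|+(1-\beta)\eta_k\gamma^{-2}\le2\gamma^{18}. \tag{17}$$
By induction, (17) holds for all $k<k^*$.

*Windows.* Split the steps $k<K$ into consecutive windows, each with total learning rate $\bar\eta\in[\gamma^7,2\gamma^7]$. The last window may have a smaller total. Consider the martingale differences
$$Z_k=\eta_k\big(\widehat R_k-R_{\mathcal D}(W^k)\big)\mathbf 1_{k<k^*}.$$
Their entries are bounded by $2\eta_k\gamma^{-2}$. The squares of these bounds sum to at most $8\gamma^{23}$ over a window. By the Azuma–Hoeffding inequality, a given entry of a window sum exceeds $\gamma^{10}$ in absolute value with probability at most $2\exp(-\gamma^{-3}/16)$.

We take a union bound over $n^2$ entries and at most $K+1$ windows. With probability at least $1-e^{-1/\theta}$, every window has $\|\sum Z_k\|\le\gamma^9$. We work on this event.

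*One window.* Suppose a window starts at a step $l<k^*$ with $\|W^l\|_F^2\le1/(2\gamma)$. Summing (17) over any initial part of the window that precedes $k^*$ gives
$$\sum\|M_k\|\le4\gamma^{17}+4\gamma^5.$$
By induction along the window, each of its iterates, including the final one, equals $(I+O(\gamma^5))W^l$. So $k^*$ is not reached. Moreover, $X$ changes by $O(\gamma^4)$ in Frobenius norm within the window, so $R$ and $\mathcal E$ change by $O(\gamma^4)$.

Now let the window be complete. Since $M(I+M)^{-1}=M+O(\|M\|^2)$, summing (16) and dividing by $1-\beta\ge\gamma$ gives
$$\sum M_k=\sum\eta_k\widehat R_k+O(\gamma^{17})=\bar\eta\,R(W^l)+O(\gamma^9).$$
The second equality uses Lemma B.1 and the bound on $\sum Z_k$. The ordered product of the matrices $I+M_k$ equals $I+\sum M_k+O(\gamma^{10})$. The window is therefore one step of (2), with learning rate $\bar\eta\le2\gamma^7$ and a perturbation of norm $O(\gamma^2)$.

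*Conclusion.* Apply Theorem 2.7 inductively to the endpoints of the complete windows. Each endpoint satisfies $\|W\|_F^2\le1/(2\gamma)$, which is the hypothesis needed for the next window. Each also satisfies $L\ge1/(600n^5)$. Since $\mathcal E$ changes by $O(\gamma^4)$ within a window, Lemma B.1 gives the claim for every iterate. ∎

### C.2 Proof of part (b)

By part (a), we may assume $\eta>\gamma^{20}$. The eigenvalues of $\mathcal M_{\mathcal D}$ are at least $\gamma^2/(2n^2)$. So the risk, as a function of $X\succeq0$, has a unique minimizer $Y'$, and
$$\operatorname{Ex}_{\mathcal D}(W)\ge\frac{\gamma^2}{8n^2}\|X-Y'\|_F^2.$$
Hence $\operatorname{Ex}_{\mathcal D}(W)<\gamma^{100}$ implies
$$\big|\,\|W\|_F^2-\operatorname{tr}Y'\,\big|\le\gamma^{48}. \tag{18}$$

If $\|W\|_F\le2$, then index $0$ is inactive, and $\operatorname{Ex}_{\mathcal D}(W)\ge10^{-3}n^{-5}$ by Lemmas A.1(b) and B.1. This covers $W^0$. It also covers $W^{k+1}$ when both $\|W^k\|_F\le1$ and $\eta\|W^k\|_F\le\gamma^2$.

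In every other case, $\eta\|W^k\|_F\ge\gamma^{20}$. Let $B$ be the batch size. Condition on the past and on all of mini-batch $k$, except the uniform summand $\xi$ in the label of its first input $x$. Then
$$W^{k+1}=W'+\xi V,\qquad V=\frac\eta{2B}A_xW^k,$$
where $W'$ and $V$ are fixed. The singular values of $A_x$ are at least $1$, because $\|x\|^2\ge2$. So $\|W^{k+1}\|_F^2$ is a quadratic in $\xi$ with leading coefficient $\|V\|_F^2\ge\gamma^{42}/4$.

A quadratic with leading coefficient $a>0$ lies within $\delta$ of a given value on a set of measure at most $2\sqrt{2\delta/a}$. Thus (18) holds for $W^{k+1}$ with probability $O(\gamma^3)\le\theta$. ∎

## D The saddle points are strict

For completeness, we give a quantitative form of the standard argument for full-width factorizations.

**Proposition D.1.** *Let $\mathcal D$ be nearby and $\delta>0$. If $\|\nabla L_{\mathcal D}(W)\|_F\le\delta^{3/2}$ and $\nabla^2L_{\mathcal D}(W)\succeq-\delta I$, then*
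$$\operatorname{Ex}_{\mathcal D}(W)\le\delta/\gamma+\delta^{3/2}\|W\|_F.$$

*Proof.* Suppose $\lambda=\lambda_1(R_{\mathcal D}(W))>2\delta$, with unit eigenvector $v$. The gradient bound gives $\lambda\sigma_n(W)\le\delta^{3/2}$. Choose a unit vector $z$ with $\|Wz\|=\sigma_n(W)$, and put $V=vz^\top$ and $Z=WV^\top+VW^\top$. Since $\|\mathcal M_{\mathcal D}\|\le2$,
$$\nabla^2L_{\mathcal D}[V,V]=-\lambda+\tfrac12\langle Z,\mathcal M_{\mathcal D}Z\rangle\le-\lambda+4\sigma_n(W)^2<-\delta.$$
This is a contradiction, so $\lambda\le2\delta$.

At $X=Y$, Lemma B.1 gives $\|R_{\mathcal D}\|_F\le2\gamma^2$. Strong convexity then gives $\|Y'-Y\|_F\le8n^2$, so $\operatorname{tr}Y'\le1/\gamma$. By convexity in $X$,
$$\operatorname{Ex}_{\mathcal D}(W)\le\tfrac12\langle R_{\mathcal D}(W),Y'-X\rangle\le\delta/\gamma+\delta^{3/2}\|W\|_F.\qquad∎$$
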